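# HOW FAR A COUNTABLE POLICY SET SUFFICES IN SEQUENTIAL DECISION PROBLEMS

Claude

*Autonomous unpublished manuscript*

Rolph and Strauch showed that, under a second moment bound uniform over stationary policies, nothing is lost by taking a fixed default action at all but finitely many states. We determine what must be assumed if only the default policy is subject to a moment condition. We consider recurrent problems with bounded rewards in which the default transition law dominates a fixed multiple of every other, and optimize average reward over positive recurrent stationary policies. Carleman's condition on the default return time is sufficient, and no weaker bound on its moments is. The countable set can fail by an arbitrarily large factor even for a two-action, uniformly elliptic nearest neighbor walk in the plane whose mean return time is bounded over all policies. For such walks on a half-strip it cannot fail.

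**1. Introduction.** Call action 1 the default, and let $\Delta_0$ be the countable set of stationary policies which use it at all but finitely many states. Let $T$ be the return time to a fixed state. It follows from Theorem 2 of Rolph and Strauch [9] that, for bounded rewards, $\Delta_0$ yields the optimal average reward if $ET^2$ is bounded over all stationary policies. (Throughout, the comparison is with stationary policies for which $ET<\infty$.) A decisionmaker will often understand the default policy well and know little about the others. We ask how much must be known about the default alone.

Assume that the fixed state is always reached, and that no action makes a transition more than a constant times as likely as the default does. We show (Theorem 1) that $\Delta_0$ suffices if, under the default policy,
$$\sum_m (ET^m)^{-1/m}=\infty .$$
This is Carleman's condition from the moment problem. Every nondecreasing bound on $(ET^m)^{1/m}$ which allows the series to converge admits a counterexample, up to a constant factor in the bound (Theorem 2).

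Our main result (Theorem 3) is that the threshold, expressed through moments $Ee^{\psi(T)}$ with $\psi$ regular, stays where it is in a very restricted class of problems. These are nearest neighbor walks on $\mathbb Z^2$ with two actions, step probabilities bounded below by an absolute constant, and $ET$ bounded over all policies. For instance, with $\psi(t)$ of order $t/(\log t)^\beta$, a finite moment under the default suffices in this class if and only if $\beta\le1$. On a half-strip a finite mean suffices (Theorem 4).

The closest positive results we know are those of Liu, Xie and Modiano [8] for queueing networks and of Arapostathis, Biswas and Pang [1] for diffusions. Both use a fixed stable policy outside a bounded set. They allow unbounded costs, but impose Lyapunov conditions which also involve policies other than the default. Xia, Guo and Cao [10] obtain continuity of the average cost in the policy from convergence assumptions uniform over policies.

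On the negative side, Fisher and Ross [6] showed that positive recurrence of every stationary policy does not ensure an optimal stationary policy. Our use of rare long excursions is in the tradition of their example. What is added here is the exact threshold and its realization by a walk with no long jumps and no small transition probabilities. This also bears on a tightness question from [3], discussed in Section 3.

**2. Results.** Let the state set $S$ and the action set $A$ be countable, with transition law $q(\cdot\mid s,a)$. Unless otherwise stated, the process $Z_0,Z_1,\dots$ starts at a fixed state $o$, and $T=\min\{n\ge1:Z_n=o\}$. Let $\Delta$ be the set of functions from $S$ to $A$, and let $\Delta^+=\{\delta\in\Delta:E_\delta T<\infty\}$. The policies which always choose action 1 and action 2 are written $\mathbf 1$ and $\mathbf 2$. Put $\|T\|_m=(E_{\mathbf 1}T^m)^{1/m}$.

For a bounded reward $r(s,a)$, let $v$ be the total reward earned at times $0,\dots,T-1$. The long run average reward of $\delta\in\Delta^+$ is $g(\delta)=E_\delta v/E_\delta T$. We call $\Delta_0$ *sufficient* if $\Delta_0\subset\Delta^+$ and
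$$\sup\nolimits_{\Delta_0}g=\sup\nolimits_{\Delta^+}g\qquad\text{for every bounded }r .$$
Note that a reward of 1 at $o$ and 0 elsewhere gives $g(\delta)=1/E_\delta T$. We use two conditions, the first of which is the recurrence assumption of [9, Section 3c].

(C1) Under each $\delta\in\Delta$, state $o$ is reached from every state with probability one.

(C2) For some $\varepsilon>0$, $q(t\mid s,1)\ge\varepsilon q(t\mid s,a)$ for all $s,t,a$.

THEOREM 1. *If* (C1) *and* (C2) *hold and $\sum_m1/\|T\|_m=\infty$, then $\Delta_0$ is sufficient.*

PROOF. Discard the states which $\mathbf 1$ cannot reach from $o$. By (C2), no policy reaches them. Let $V(s)$ be the mean time to reach $o$ from $s$ under $\mathbf 1$, with $V(o)=0$. Since $E_{\mathbf 1}T<\infty$, $V$ is finite. By (C2), $\sum_tq(t\mid s,a)V(t)$ is also finite.

Let $K$ be a finite set containing $o$. If action 1 is used off $K$, the times between visits to $K$ have bounded means. The process watched on $K$ until it returns to $o$ is thus a finite state problem with finite expected rewards. Every stationary policy for it terminates, by (C1). In particular, $\Delta_0\subset\Delta^+$.

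Fix $\delta\in\Delta^+$ and assume $|r|\le1$. We prove
$$\sup\nolimits_{\delta'\in\Delta_0}E_{\delta'}v\ge E_\delta v. \tag{1}$$
The theorem follows on applying (1), after scaling, to the rewards $r-\gamma$ with $\gamma<g(\delta)$.

The policy which follows $\delta$ for $m$ steps and then switches permanently to action 1 earns at least
$$E_\delta v-E_\delta(T-m)^+-E_\delta(V(Z_m);T>m). \tag{2}$$
Put $p_m=P_\delta(T>m)$. By (C2) and Jensen's inequality,
$$E_\delta(V(Z_m)^m;T>m)\le\varepsilon^{-m}E_{\mathbf 1}(V(Z_m)^m;T>m)\le\varepsilon^{-m}\|T\|_m^m .$$
By Hölder's inequality, the last expectation in (2) is therefore at most $\varepsilon^{-1}p_m^{1-1/m}\|T\|_m$. Separating the cases $p_m\ge e^{-m}$ and $p_m<e^{-m}$ gives $p_m^{1-1/m}\le e(p_m+e^{-m})$, which is summable. Since $\sum1/\|T\|_m=\infty$,
$$\liminf\nolimits_m\,p_m^{1-1/m}\|T\|_m=0 .$$
Hence (2) comes arbitrarily close to $E_\delta v$.

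Now fix $m$, and make the switch at time $m$ or on first leaving $K$, whichever is earlier. As $K\uparrow S$, the value of this policy tends to that of the preceding one. This follows by dominated convergence, with the $P_\delta$-integrable bound $m+\sum_{n\le m}V(Z_n)1_{\{n<T\}}$.

The new policy belongs to the problem on $K$ in which the actions at $s$ are 1 and $\delta(s)$. In a problem with finitely many states and actions in which every stationary policy terminates, some stationary policy is optimal among all policies, including randomized and history dependent ones (see [5]). That policy lies in $\Delta_0$, and (1) follows. □

A *rate* is a positive function $\psi$ on $(0,\infty)$ such that $\psi(t)/\sqrt t$ is nondecreasing and $\psi(t)/t$ is nonincreasing. A rate is continuous, strictly increasing and subadditive.

COROLLARY 1. *Assume* (C1) *and* (C2). *If $E_{\mathbf 1}e^{\psi(T)}<\infty$ for a rate with $\int_1^\infty\psi(t)t^{-2}dt=\infty$, then $\Delta_0$ is sufficient.*

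PROOF. Define $t_m$ by $\psi(t_m)=m$. For $u\ge1$ we have $\psi(ut_m)\ge m\sqrt u\ge m\log u$. Thus $T^m\le t_m^me^{\psi(T)}$, and $\|T\|_m=O(t_m)$. Finally, $\sum1/t_m=\int_0^\infty\lfloor\psi(t)\rfloor t^{-2}dt=\infty$. □

The next result shows that Theorem 1 is sharp for every moment bound. Its proof is also the model for the planar construction.

THEOREM 2. *Let $0<\mu_1\le\mu_2\le\cdots$ and $\sum1/\mu_m<\infty$. There is a two-action problem satisfying* (C1) *and* (C2), *with $\sup_\Delta E_\delta T<\infty$ and $\|T\|_m=O(\mu_m)$, for which $\Delta_0$ is not sufficient.*

PROOF. Put $u_n=\min_{j\le n}\mu_j(n/j)^2$. Then $u_n\le\mu_n$, $u_n$ is nondecreasing, and $u_n/n^2$ is nonincreasing. Also $1/u_n\le2n^{-2}\sum_{i\le n}i/\mu_i$, so $U=\sum u_1/u_n$ is finite.

From $o$, move to state 1. At state $n\ge1$, action 2 leads to $n+1$ with probability $u_n/u_{n+1}$, and otherwise to $o$. Action 1 imitates action 2 with probability $\frac12$. Otherwise it enters a string of $\lceil Bu_n\rceil$ auxiliary states leading to $o$, where $B$ is a constant. Conditions (C1) and (C2) hold.

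If $\delta$ chooses action 1 at exactly $d$ of the states $1,\dots,n-1$, it reaches $n$ before time $T$ with probability $2^{-d}u_1/u_n$. Hence
$$E_\delta T\le1+2U+Bu_1\ \ (\delta\in\Delta),\qquad E_\delta T\ge Bu_1\ \ (\delta\in\Delta_0),\qquad E_{\mathbf 2}T=1+U .$$
For large $B$, then, $\Delta_0$ is not sufficient.

Under $\mathbf 1$, the last numbered state visited is $n$ with probability at most $2^{1-n}$. In that case $T\le n+2+Bu_n\le Cu_n$ for a constant $C$, because $nu_1/u_n\le U$. Moreover $u_n\le\mu_m\max(1,n/m)^2\le3\mu_me^{n/(2m)}$. Therefore $E_{\mathbf 1}T^m\le(3C\mu_m)^m\sum_n2^{1-n}e^{n/2}$, and the series converges. □

For $S\subset\mathbb Z^2$, an *$\varepsilon$-walk* on $S$ is a problem in which every action moves only to nearest neighbors in $S$, and to each of them with probability at least $\varepsilon$. Such a problem satisfies (C2).

THEOREM 3. *There is an absolute constant $\varepsilon>0$ with the following property. Let $\psi$ be a rate with $\int_1^\infty\psi(t)t^{-2}dt<\infty$, and let $B>1$. Then there is a two-action $\varepsilon$-walk on $\mathbb Z^2$, with $o$ the origin, such that*

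(i) *$ET$ is bounded over all policies, including randomized and history dependent ones;*

(ii) *$E_\delta e^{\psi(T)}<\infty$ for every $\delta\in\Delta_0$;*

(iii) *$E_\delta T\ge B\,E_{\mathbf 2}T$ for every $\delta\in\Delta_0$.*

By (i) and irreducibility, (C1) holds. By (iii), when the reward is paid at the origin, no policy in $\Delta_0$ earns more than a fraction $1/B$ of the optimum.

The walk will pass through stages placed along the positive $x$-axis. At stage $k$ it is first drawn to that axis and then repelled from it, which amounts to tossing a fair coin. If it goes down, it returns quickly. If it goes up, action 2 sends it to the next stage, while action 1 sends it on a detour of length of order $2^kN$. Stage $k$ is reached with probability at most of order $2^{-k}$, so the expected time spent in detours is $O(N)$ under any policy. A policy in $\Delta_0$ can postpone this cost but cannot reduce it.

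PROOF OF THEOREM 3. The letters $c,C$ denote positive absolute constants which may change from line to line. Let $L\ge1$ be an absolute constant, fixed at the end. Let $N$ be an integer, sufficiently large in terms of $\psi$, $L$ and $B$. For $k\ge1$ put
$$N_k=2^kN,\qquad\ell_k=\lceil L\psi(N_k)\rceil,\qquad h_k=100\ell_k,$$
$$a_1=h_1,\qquad b_k=a_k+10^4\ell_k,\qquad a_{k+1}=b_k+10^4\ell_k .$$
The definition of a rate gives $\ell_k\le\ell_{k+1}\le2\ell_k$, $\ \ell_k\le a_k<a_{k+1}\le C\ell_k$, and $\ell_k\ge\psi(1)\sqrt{N_k}$. Convergence of the integral gives
$$\omega=\sum\nolimits_k\ell_k/N_k\to0\quad\text{as }N\to\infty. \tag{3}$$
In particular, we may assume that each quantity $C\ell_k$ below is less than $N_k$.

Put $e_k=\exp(-c_0\ell_k)$, where $c_0$ is a sufficiently small absolute constant. For large $N$, each error bound $CN_ke^{-c\ell_k}$ arising in Lemmas 2 and 3 is at most $e_k/2$. Also $e_{k+1}\le e_k/2$ and $\sum N_ke_k\le\frac14$.

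Define the following sets of points $(x,y)$, for $k\ge1$:
$$\begin{aligned}
F_0&=\{0<x\le a_1,\ |y|\le x\},& F_k&=\{a_k<x\le b_k,\ |y|\le h_k\},\\
J_k&=\{b_k<x\le a_{k+1},\ -h_k\le y\le N_k\},& K_k&=J_k\cap\{y>10\ell_k\}.
\end{aligned}$$
Let $R$ be the union of all these sets.

At a point with $x\ne0$, the steps $\pm(1,0)$ have probabilities $\frac14\pm\frac\alpha2$, and the steps $\pm(0,1)$ have probabilities $\frac14\pm\frac\beta2$. For $x<0$, take $\alpha=\frac18$ and $\beta=0$. For $x>0$, take

- $\alpha=\frac14$ on $R$, and $\alpha=-\frac18$ off $R$;
- $\beta=-\frac18\operatorname{sgn}y$ on $F_0,F_1,\dots$, and also on each $K_k$ when action 2 is used;
- $\beta=\frac14\operatorname{sgn}y$ in all other cases.

Here $\operatorname{sgn}0=0$. At $(0,y)$ with $y\ne0$, the step toward the origin has probability $1-3\varepsilon$, and each other step has probability $\varepsilon$. The constant $\varepsilon<\frac18$ is chosen below. At the origin the four steps are equally likely. The choice of action matters only on the sets $K_k$.

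Write $Z_n=(X_n,Y_n)$. The *drift* of a function is its expected one-step increment, given the state and action. The drift of $|y|$ at $y=0$, $x>0$ is $\frac12$. Thus $x+|y|$ has drift at least $\frac18$ throughout $x>0$.

We use the functions $x$, $|y|$, $x+|y|$ and, in Lemma 2, one more. Each changes by at most 1 per step. Call a path *$\ell$-regular up to time $t$* if, over any $n\ge\ell$ consecutive steps in $[0,t]$, the increment of each function is within $n/16$ of the sum of its drifts. Azuma's inequality [4] bounds the chance of a violation, for one function and one interval, by $2e^{-n/2048}$. So under any policy, regularity fails with probability at most $Cte^{-c\ell}$.

On a regular path, each of the functions and its negative obeys the following rule.

*Drift rule. Over $n$ consecutive steps with drift at least $\frac18$, the function loses less than $\ell$. If $n\ge\ell$, it gains at least $n/16$.*

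In particular, it cannot cross an interval of length $\ell$ against its drift.

Let $\sigma$ be the first time that $X_n=0$. Put $G_k=\{(x,0):a_k<x\le b_k\}$, and let $\tau_k$ be the first time that $Z_n\in G_k$ or $X_n=b_k$. Let
$$H_k=b_k+\max\{|y|:(x,y)\in R,\ x\le b_k\},$$
so that $H_1\le C\ell_1$ and $H_k\le N_k$. We need four lemmas. Unless a policy is specified, they hold for all policies, and so may be applied conditionally at stopping times.

LEMMA 1. *From any start with $0<x\le b_k$, $P(\sigma\wedge\tau_k>t)\le Ce^{-ct}$ for $t\ge40H_k$. Hence $E(\sigma\wedge\tau_k)\le CH_k$.*

PROOF. We may take $t$ to be an even integer. Suppose the path is $(t/2)$-regular up to $t$ and $\sigma\wedge\tau_k>t$. For $t/2\le n\le t$ we have $X_n+|Y_n|\ge t/32>H_k$, so $Z_n\notin R$. Then $X$ decreases by at least $t/32>b_k$ during this interval, which is impossible. □

LEMMA 2. *From any start with $0<x\le a_k$, $P(\tau_k<\sigma,\ Z_{\tau_k}\notin G_k)\le e_k$.*

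PROOF. Write $\ell=\ell_k$, and take $f=\big||y|-h_k-\frac12\big|$ as the additional function. It has drift at least $\frac18$ where $a_k<x\le b_k$ and $y\ne0$. (At $|y|=h_k$ and $|y|=h_k+1$ its drifts are $\frac5{16}$ and $\frac38$.)

Outside an event of probability $CN_ke^{-c\ell}$, the path is $\ell$-regular up to $40N_k$ and $\sigma\wedge\tau_k\le40N_k$. Suppose such a path has $\tau_k<\sigma$ and $Z_{\tau_k}\notin G_k$. Its last $5000\ell$ steps before $\tau_k$ are taken from points with $a_k<x\le b_k$ and $y\ne0$. During the last $\ell$ of them, $f\ge4999\ell/16>h_k+\frac12$, so $|Y|>h_k$ and $x$ has drift $-\frac18$. Hence $X_{\tau_k-\ell}>X_{\tau_k}=b_k$, contrary to the definition of $\tau_k$. □

For a walk started in $G_k$, put $\xi=\sigma\wedge\tau_{k+1}$. Say that the walk *advances* if $\tau_{k+1}<\sigma$, and makes a *detour* if $N_k\le\sigma<\tau_{k+1}$.

LEMMA 3. *From any start in $G_k$,*

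(a) $|P(\text{advance})+P(\text{detour})-\frac12|\le e_k$;

(b) $E\xi\le C\ell_k+80N_kP(\text{detour})$;

(c) *$P(\text{advance})\le e_k$ if action 1 is used throughout $K_k$, and $P(\text{detour})\le e_k$ if action 2 is used throughout $K_k$.*

PROOF. Write $\ell=\ell_k$. Call a path *good* if it is $\ell$-regular up to $80N_k$, has $\xi\le80N_k$, and has $Z_\xi\in G_{k+1}$ in case it advances. By Lemmas 1 and 2, the path is good with probability at least $1-e_k$.

*The coin.* Let $\rho$ be the exit time from
$$Q=\{a_k-\ell<x<a_{k+1},\ |y|<5\ell\}.$$
Then $\rho\le\xi$. The set $Q$ lies in $R$ and misses every $K_j$. On $Q$ the transition law is independent of the action and symmetric under $y\mapsto-y$. Hence
$$P(Y_\rho=5\ell)=P(Y_\rho=-5\ell). \tag{4}$$

From now on consider a good path. By the drift rule it does not leave $Q$ on the left, and $X_n>a_k$ for $\ell\le n\le\rho$. Let $n_1$ be the first time that $X=b_k+1$. Up to time $\ell$ we have $|Y|\le\ell$. From then until $n_1\wedge\rho$ the walk is in $F_k$, where $|Y|$ cannot climb from $\ell$ to $2\ell$. Therefore $n_1<\rho$ and $|Y_{n_1}|<2\ell$. The drift rule for $x$ gives $n_1\le C\ell$, and also
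$$X_n>b_k\quad\text{for }n\ge n_1+\ell,\text{ provided the walk is in }R\text{ at all times before }n. \tag{5}$$
Leaving $Q$ takes at least $3\ell$ steps after $n_1$. From time $n_1+\ell$ until $\rho$, the function $|y|$ has drift at least $\frac14$. Thus $\rho\le n_1+81\ell$, and
$$|Y_\rho|=5\ell,\qquad b_k<X_\rho\le b_k+82\ell. \tag{6}$$

*The case $Y_\rho=-5\ell$.* By (5) and the drift rule for $|y|$, the walk stays in $J_k$, with $Y<-4\ell$, until a time $n_2\le\rho+1600\ell$ at which $Y=-h_k-1$. Since $n_2-n_1\ge98\ell$,
$$b_k+6\ell<X_{n_2}\le b_k+1682\ell .$$
For the next $\ell$ steps, therefore, $|y|$ still has drift $\frac14$. At time $n_2+\ell$ the walk is in
$$Q_-=\{0<x\le a_{k+1},\ y<-h_k\},$$
which misses $R$. It cannot leave $Q_-$ at the top, because $|y|$ has had positive drift at every step since $n_2$. It cannot leave on the right, because $X$ gains less than $\ell$ in $Q_-$. It reaches $x=0$ within $16a_{k+1}$ further steps. Thus $\xi=\sigma\le C\ell<N_k$, and there is neither an advance nor a detour.

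*The case $Y_\rho=5\ell$.* The walk stays in $J_k$ until the first time $n_3$ that $X=a_{k+1}$. Indeed, (5) applies, $Y$ cannot fall from $5\ell$ to $4\ell$, and $X$ reaches $a_{k+1}$ by time $C\ell$, before $Y$ can reach $N_k$. In particular $Y_{n_3}>4\ell$. The drift rule now gives
$$X_n+|Y_n|>a_{k+1}+Y_{n_3}-\ell>a_{k+1}\qquad(n_3\le n\le\xi). \tag{7}$$
A zero of $Y$ in this interval must be a visit to $G_{k+1}$. So $Y_n>0$ for $\rho\le n<\xi$.

If the walk advances, then $\xi/16\le X_\xi+|Y_\xi|\le b_{k+1}\le C\ell$. If not, it recrosses the column $b_k<x\le a_{k+1}$ from right to left. It cannot do so inside $R$. Hence $Y$ exceeds $N_k$ at some time, and there is a detour.

Thus a good path advances or makes a detour exactly when $Y_\rho=5\ell$. With (4) and (6), this proves (a). A good path without a detour has $\xi\le C\ell$, so
$$E\xi\le C\ell+80N_k\big(P(\text{detour})+e_k\big)+E(\xi-80N_k)^+ .$$
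With Lemma 1, this proves (b).

For (c), we need only consider good paths with $Y_\rho=5\ell$. Suppose action 1 is used on $K_k$. Since $n_3-\rho\ge9900\ell$, we have $Y_{n_3}>600\ell$. By (7), at any later time before $\xi$ with $499\ell\le Y\le500\ell$, the walk has $a_{k+1}<X\le b_{k+1}$. The drift of $y$ there is $\frac14$, because $h_{k+1}\le200\ell$. So $Y$ cannot fall to $499\ell$, and the walk does not advance.

Suppose instead that action 2 is used on $K_k$. The set
$$Q_+=\{b_k<x\le b_{k+1},\ 0<y<12\ell\}$$
lies in $R$, and $y$ has drift $-\frac18$ on the part of it where $y>10\ell$. By (5), the positivity of $Y$ and the drift rule, the walk is in $Q_+$ for $\rho\le n<\xi$. Hence it advances. □

LEMMA 4. (a) *From any start with $0<x\le a_j$, $E\sigma\le CN_j$.*

(b) *From any start in $F_0$, $E_{\mathbf 2}\sigma\le C\omega N$.*

(c) *If $\delta\in\Delta$ uses action 1 throughout $K_k$ for infinitely many $k$, then $E_\delta\sigma\ge cN$ from $(1,0)$.*

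(d) *There is an absolute $c_1>0$ such that, for each $\delta\in\Delta_0$ and all large $t$, $P_\delta(\sigma>t)\le e^{-c_1L\psi(t)}$ uniformly over the starting points $(1,y)$.*

PROOF. Start with $0<x\le a_j$. For $k\ge j$, let $p_k=P(\tau_k<\sigma)$. Let $s_k$ be the probability that $\tau_k<\sigma$, that $Z_{\tau_k}\in G_k$, and that the walk restarted at $\tau_k$ makes a detour. Lemmas 2 and 3(a) give
$$|p_{k+1}+s_k-\tfrac12p_k|\le2e_k .$$
Multiplying by $2N_k$ and summing, we obtain
$$\Big|N_np_n+2\sum\nolimits_{k=j}^{n-1}N_ks_k-N_jp_j\Big|\le1. \tag{8}$$
In particular, $p_k\le2N_j/N_k$ and $\sum N_ks_k\le N_j$.

Write $\sigma=\sigma\wedge\tau_j+\sum_{k\ge j}(\sigma\wedge\tau_{k+1}-\sigma\wedge\tau_k)$. By Lemmas 1, 2 and 3(b), the $k$th term has mean between $N_ks_k$ and $C\ell_kp_k+80N_ks_k+CN_ke_k$. Hence
$$\sum N_ks_k\le E\sigma\le CH_j+C\omega N_j+80\sum N_ks_k. \tag{9}$$
This proves (a). For (b), take $j=1$, and use $s_k\le e_k$ and $H_1\le C\ell_1\le C\omega N$.

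For (c), Lemmas 2 and 3(c) give $p_{k+1}\le2e_k$ for infinitely many $k$. Passing to the limit in (8) along these values, and using (9), we get $E\sigma\ge Np_1-\frac12$. It remains to bound $p_1$ below.

Consider the chain with $\alpha=\frac14$ and $\beta=-\frac18\operatorname{sgn}y$ everywhere. For this chain $X_n/n\to\frac14$ and $Y_n/n\to0$ almost surely. So if it starts far enough along the positive $x$-axis, it has positive probability of satisfying $200|Y_n|<X_n$ for all $n$. By prescribing finitely many initial steps to the right, the same holds from $(1,0)$, with an absolute probability $c$. Such a path stays in $F_0\cup F_1$ until it reaches $x=b_1=10100\ell_1$. Our walk has the same transition law there, so $p_1\ge c$.

For (d), choose $k$ with $80N_k\le t<160N_k$. If $t$ is large, $\delta$ uses action 1 throughout $K_k$. Then
$$P_\delta(\sigma>t)\le p_{k+1}+P_\delta(\sigma\wedge\tau_{k+1}>t)\le2e_k+Ce^{-ct}.$$
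Now use $\ell_k\ge L\psi(t)/160$ and $\psi(t)=o(t)$. □

We now pass from returns to the line $x=0$ to returns to the origin. Start at $(\pm1,y)$, and let $\zeta$ be the first time the walk is in $R$ or on that line. Before $\zeta$, $|x|$ has drift $-\frac18$. Thus $E\zeta\le8$ and $P(\zeta\ge n)\le Ce^{-\lambda n}$, for an absolute $\lambda\in(0,1)$.

Entering $R$ in $F_0$ requires $\zeta\ge|y|-1$. Entering it with $a_k<x\le a_{k+1}$ requires $\zeta\ge a_k\ge\ell_k$. Let $M$ bound $E\sigma$ for starts in $F_0$. By Lemma 4 we may take $M=CN$ for all policies, and $M=C\omega N$ for $\mathbf 2$. From $(\pm1,y)$, therefore,
$$E\sigma\le8+CMe^{-\lambda|y|}+\sum\nolimits_kCN_{k+1}e^{-\lambda\ell_k}\le9+C_1Me^{-\lambda|y|}, \tag{10}$$
where $C_1$ is absolute. Set
$$\varepsilon=\lambda/300,\qquad\Lambda=5C_1M,\qquad u(y)=4|y|+\Lambda(1-e^{-\lambda|y|}).$$

Start at the origin. Let $0=T_0<T_1<\cdots$ be the times at which $X=0$, and define $\nu$ by $T_\nu=T$. Put $D_n=T_{n+1}-T_n$, $\ W_n=T_n+u(Y_{T_n})$ and $I_n=W_{n+1}-W_n$.

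Suppose $Y_{T_n}=y\ne0$. A step toward the origin gives $I_n\le-3-\lambda\Lambda e^{-\lambda|y|}$. Any other step gives $I_n\le5D_n+\Lambda e^{-\lambda|y|}$, which by (10) has conditional mean at most $50+2\Lambda e^{-\lambda|y|}$. These other steps have total probability $\lambda/100$. Hence
$$E(I_n\mid\text{past})\le-1\qquad(1\le n<\nu). \tag{11}$$
Thus $W_{n\wedge\nu}$, $n\ge1$, is a nonnegative supermartingale, and
$$ET\le EW_1\le50+2\Lambda\le C(1+M).$$
This proves (i), and shows that $E_{\mathbf 2}T\le C(1+\omega N)$.

The first step is to $(1,0)$ with probability $\frac14$. So $E_\delta T\ge cN$ for every $\delta$ covered by Lemma 4(c), and in particular for every $\delta\in\Delta_0$. By (3), this proves (iii) when $N$ is large.

For (ii), fix $L$ so that $c_1L\ge12$. Let $\delta\in\Delta_0$, and let $C_\delta$ denote constants which may depend on $\delta$ and on the walk. Excursions into $x<0$ have exponential tails. With Lemma 4(d) and the subadditivity of $\psi$, this gives
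$$P(D_n>t\mid\text{past})\le C_\delta e^{-12\psi(t)}\qquad(t>0). \tag{12}$$
Put $\theta=2\psi(t)/t$, which tends to zero as $t\to\infty$. We have $|I_n|\le5D_n+\Lambda$, and $\theta D_n\le2\psi(D_n)$ when $D_n\le t$. By (11) and (12), for large $t$ and $1\le n<\nu$, conditionally on the past,
$$\begin{aligned}
E(e^{\theta I_n};D_n\le t)&\le1+\theta E(I_n;D_n\le t)+\theta^2E\big(I_n^2e^{\theta\Lambda+10\psi(D_n)}\big)\\
&\le1-\tfrac12\theta+C_\delta\theta^2\le1 .
\end{aligned}$$
For $n=0$ the left side is at most $C_\delta$. Iteration and Fatou's lemma give
$$E(e^{\theta T};\ D_n\le t\text{ for all }n<\nu)\le C_\delta .$$
By (12), the probability that $D_n>t$ for some $n<\nu$ is at most $C_\delta e^{-12\psi(t)}E\nu$, and $E\nu\le ET<\infty$. Therefore $P_\delta(T>t)\le C_\delta e^{-2\psi(t)}$ for large $t$. This proves (ii). □

The failure is not peculiar to the countable set $\Delta_0$.

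COROLLARY 2. *Let $\Delta'$ be any countable set of functions from $\mathbb Z^2$ to $\{1,2\}$, and let $B>1$. There are a two-action $\varepsilon$-walk satisfying* (i) *and a stationary policy $\delta^*$ such that $E_\delta T\ge BE_{\delta^*}T$ for all $\delta\in\Delta'$.*

PROOF. List $\Delta'$ as $\delta_1,\delta_2,\dots$, with each member repeated infinitely often. In the walk just constructed, exchange the names of the two actions at each $z\in K_k$ where $\delta_k(z)=2$. In terms of the old names, every member of $\Delta'$ is covered by Lemma 4(c). Let $\delta^*$ be the old policy $\mathbf 2$. □

COROLLARY 3. *For the walk of Theorem 3, the invariant distributions $\pi_\delta$, $\delta\in\Delta$, are not tight. There is a bounded reward, depending only on the state, for which $g$ has no maximum on $\Delta$.*

PROOF. Let $\delta_m\in\Delta_0$ agree with $\mathbf 2$ within distance $m$ of the origin. If the family were tight, a subsequence of $\pi_{\delta_m}$ would converge to a probability distribution. The limit would satisfy the balance equations of $\mathbf 2$, and so would equal $\pi_{\mathbf 2}$. But $\pi_{\delta_m}(o)\le\pi_{\mathbf 2}(o)/B$ by (iii).

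James' theorem [7] states that a closed bounded convex subset of a Banach space is weakly compact if every continuous linear functional attains its supremum on it. If $g$ had a maximum for every bounded reward, this would apply to the closed convex hull of the $\pi_\delta$ in $\ell^1$. Weakly compact subsets of $\ell^1$ are norm compact by Schur's theorem, and hence tight. □

Finally, we show that an $\varepsilon$-walk needs unbounded width to behave in this way.

THEOREM 4. *For an $\varepsilon$-walk on $\{0,1,\dots\}\times\{1,\dots,w\}$, with any $\varepsilon>0$ and with $o$ in column 0, $\Delta_0$ is sufficient whenever $E_{\mathbf 1}T<\infty$.*

PROOF. Every policy is irreducible, so watching the process on a finite set shows, as before, that $\Delta_0\subset\Delta^+$. Fix $\delta\in\Delta^+$. For $m\ge1$, let $\delta_m$ agree with $\delta$ on columns $0,\dots,m$, and with $\mathbf 1$ elsewhere.

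A *crossing* is a step from column $m$ to column $m+1$ before time $T$. For a given policy, let $G_m$ be the mean number of crossings. Let $R_m$ be the mean time from the end of the first crossing until $T$, this time being zero if there is no crossing.

For $z$ in column $m$, let $\phi(z)$ be the probability of reaching $o$ before crossing, and let $t(z)$ be the mean time until one of these events occurs. Both are the same for $\delta$ and $\delta_m$. For $z$ in column $m+1$, let $d(z)$ be the mean time to reach column $m$ under $\mathbf 1$, and put $d_m=\max d$. The walk can move straight along a column to any given point of it with probability at least $\kappa=\varepsilon^w$. Hence the minimum of each of $\phi,t,d$ is at least $\kappa$ times its maximum.

The probability $p$ of at least one crossing is the same for $\delta$ and $\delta_m$. After any crossing, the chance that it is the last lies between $\min\phi$ and $\max\phi$. Thus
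$$G_m(\delta_m)\le p/\min\phi\le G_m(\delta)/\kappa .$$
Since $R_m(\delta)\ge G_m(\delta)\min t$,
$$R_m(\delta_m)\le G_m(\delta_m)(\max t+d_m)\le\kappa^{-2}R_m(\delta)+\kappa^{-1}G_m(\delta)d_m. \tag{13}$$
Here $R_m(\delta)\le E_\delta(T-m)^+\to0$, and $\sum_mG_m(\delta)\le E_\delta T<\infty$.

Let $U_m>0$ be the mean time spent beyond column $m$ before $T$ under $\mathbf 1$. Then $U_m\ge\kappa G_m(\mathbf 1)d_m$ and $U_{m-1}-U_m\le G_m(\mathbf 1)/\varepsilon$. Hence
$$\log(U_{m-1}/U_m)\le1/(\varepsilon\kappa d_m).$$
Since $U_m\to0$, it follows that $\sum1/d_m=\infty$, and so $\liminf G_m(\delta)d_m=0$. By (13), $R_m(\delta_m)\to0$ along a subsequence. The policies $\delta$ and $\delta_m$ agree through the first crossing, so $g(\delta_m)\to g(\delta)$ along that subsequence. □

**3. Applications.** We record three consequences.

a. *Terminating problems.* Regard the return to $o$ as termination. Under the hypotheses of Theorem 1, (1) shows that $\sup_{\Delta_0}E_\delta v=\sup_{\Delta^+}E_\delta v$ for bounded one-stage rewards. Conversely, take $v=-T$ in Theorem 3. Then $E_\delta|v|$ is uniformly bounded, yet the two suprema differ, and $E_\delta v$ is discontinuous at $\mathbf 2$ in the product topology on $\Delta$. So the second moment in Theorems 1 and 2 of [9] cannot be replaced by the first. This remains so for planar $\varepsilon$-walks in which every policy of $\Delta_0$ has finite moments of all orders.

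b. *Average reward problems with a known stable policy.* Condition (C2) holds if the default is a lottery giving every action weight at least $\varepsilon$. It also holds if the actions only vary the probabilities of the possible transitions between fixed positive bounds. Given (C1), an exponential moment for the default return time then justifies restricting attention to $\Delta_0$.

More exactly, consider the rates $\psi(t)=t/[\log(t+e^{2\beta})]^\beta$, $\beta>0$. The condition $E_{\mathbf 1}e^{\psi(T)}<\infty$ justifies the restriction when $\beta\le1$, by Corollary 1. For every $\beta>1$ it does not, by Theorem 3.

c. *Stability and tightness.* Arapostathis and Borkar [2] take up a question from the survey [3]: if every stationary policy of a controlled Markov chain is positive recurrent, must the invariant distributions be tight? They state an affirmative answer for nondegenerate diffusions, about which nothing is proved here. For chains, Theorem 3(i) and Corollary 3 give a negative answer, even with two actions, nearest neighbor steps in $\mathbb Z^2$, and step probabilities bounded away from zero.
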